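\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\begin{document}

\title{A Short Proof of Identification and Consistency for Logical
Differencing in Dyadic Network Formation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the point identification theorem
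of Gao, Li and Xu for network formation with nonseparable fixed effects, under
their monotonicity, random sampling, continuity and support assumptions. We
show that every false parameter value, together with a neighborhood of it, is
refuted by all tetrads in a product of four sets of positive probability. The
population criterion is then bounded below by a product of four
probabilities, and the theorem follows. Replacing probabilities by sample
frequencies proves their consistency theorem as well, given bounded
covariates, a Lipschitz weight, and a consistent, uniformly Lipschitz first
stage that treats individuals alike. No empirical process theory is needed.
Nor is continuity of the population criterion, which the original proof uses
and which we show can fail under its assumptions.
\end{abstract}

\section{Introduction}

This paper revisits the semiparametric network formation model of
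\citet*{GLX}, henceforth GLX.\footnote{Numbered statements of GLX, and our
comments on their proofs, refer to arXiv:2001.00691v4.} The model is designed
for relationships that both parties must agree to, as in
\[
D_{ij}=\ind\{w(X_i,X_j)'\beta_0+A_i\ge\epsilon_{ij}\}\cdot
\ind\{w(X_i,X_j)'\beta_0+A_j\ge\epsilon_{ji}\}.
\]
Here the fixed effects $A_i$ and $A_j$ cannot be removed by subtraction. GLX
remove them by an argument that they call \emph{logical differencing}: if $i$
is more popular than $j$ with one group and less popular with another, the
ranking of $A_i$ and $A_j$ can explain at most one of the two comparisons, so
the index must explain the other. Let $Q(\beta)$ be the probability that a
random tetrad of individuals displays a reversal that $\beta$ fails to
explain. The main theorem of GLX says that, under monotonicity, random
sampling, continuity and support conditions, $\beta_0$ is the unique and
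well-separated minimizer of $Q$ on the unit sphere. Their second theorem says
that, under further regularity conditions, a two-step estimator based on this
criterion is consistent.

The original argument has three parts. First, $Q(\beta)$ is shown to be
positive at each fixed $\beta\ne\beta_0$. Second, continuity of $Q$ is invoked
to turn positivity into separation. Third, for consistency, the sample
criterion is shown to converge uniformly. That part uses the VC property of
halfspaces, bracketing numbers for smooth functions, the limit theory of
\citet{AG} for $U$-processes, and a preservation theorem of \citet{VW}.

We do the first part differently, and the other two become unnecessary. The
idea is to look for refuting tetrads that form a \emph{product set}. For each
$\beta\ne\beta_0$ we find four subpopulations of positive mass such that any
choice of one member from each refutes all parameter values near $\beta$
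(Lemma \ref{lem:product}). Near $\beta$, therefore, $Q$ is at least a product
of four positive probabilities, and compactness of the sphere finishes the
proof of the main theorem. In a sample, refuting tetrads are counted by
multiplying four head counts, so the law of large numbers for Bernoulli
variables replaces the theory of $U$-processes.

Dropping the second part also closes a gap. The assumptions of GLX allow the
covariates to have atoms, and $Q$ can then be discontinuous (Appendix
\ref{app:example}). Our proof shows that their identification theorem is
nevertheless true as stated.

\medskip

This paper builds directly on GLX, to whom the model, the criterion, the
estimator and both theorems are due. We know of no proof of these theorems
other than theirs. From their Lemma 2 we keep the idea of comparing two
individuals with nearly equal fixed effects across groups on which $\beta$ and
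$\beta_0$ disagree in sign. Such regions of disagreement are familiar from
maximum score estimation \citep{Manski}. Taking infima over shrinking
neighborhoods and passing to a finite cover is the device of \citet{Wald}. Our
contribution is to apply that device jointly to the parameter and to the
characteristics of the two compared individuals, which yields the product
structure.

The paper is also related to work on dyadic models with fixed effects,
including \citet{Graham} and \citet{Gao} for transferable utilities. For
nontransferable utilities, \citet*{LSZ} and \citet{CW} develop inference under
parametric error distributions. \citet{GL} use the contrapositive of
multivariate monotonicity in panel choice models, and \citet{GX} study
convergence rates of related two-stage estimators. We do not address rates or
inference.

\medskip

Section \ref{sec:model} sets out the model. Section \ref{sec:main} states the
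product lemma and the two theorems, and Section \ref{sec:conc} offers closing
remarks. Appendix \ref{app:proofs} contains the proofs. Appendices
\ref{app:first} and \ref{app:example}, on which the proofs do not depend, give
an example of a first stage and an example of a discontinuous criterion.

\section{The Dyadic Network Formation Model}\label{sec:model}

Undirected links $D_{ij}\in\{0,1\}$ among $n$ individuals satisfy
\begin{equation}
\E[D_{ij}\mid X_i,X_j,A_i,A_j]=\phi\bigl(w(X_i,X_j)'\beta_0,A_i,A_j\bigr),
\label{eq:model}
\end{equation}
where:
\begin{itemize}
\item $X_i\in\R^{d_x}$ is observed and has distribution $\Pp_X$ with (closed)
support $\cX$. The fixed effect $A_i\in\R$ is unobserved. We call
$Z_i:=(X_i,A_i)$ the \emph{type} of $i$.
\item $w:\R^{d_x}\times\R^{d_x}\to\R^d$ is known and symmetric, and
$W_{ij}:=w(X_i,X_j)$.
\item $\beta_0$ is an unknown point of the unit sphere $\Sph$.
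\item $\phi:\R^3\to\R$ is unknown, measurable, and symmetric in its last two
arguments.
\end{itemize}

\begin{assumption}[Monotonicity]\label{as:mon}
$\phi$ increases strictly in its first argument and weakly in the other two.
\end{assumption}

\begin{assumption}[Random Sampling]\label{as:iid}
The types $Z_1,\dots,Z_n$ are i.i.d.
\end{assumption}

These are Assumptions $1'$ and 2 of GLX. Throughout, $F(\cdot\mid x)$ is a
fixed version of the conditional distribution of $A_i$ given $X_i=x$.

\section{Identification and Estimation}\label{sec:main}

\subsection{The Identifying Restriction}

The popularity of a type $z=(x,a)$ with the group that has covariates $y$ is
\begin{equation}
\rho_z(y):=\int\phi\bigl(w(x,y)'\beta_0,a,s\bigr)\,F(ds\mid y).
\label{eq:rho}
\end{equation}
We write $\rho_i:=\rho_{Z_i}$, so that
$\rho_i(y)=\E[D_{ik}\mid Z_i,X_k=y]$. For distinct $i,j,k,l$ and
$\beta\in\Sph$, define
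\begin{align*}
\tau_{ijkl}&:=\ind\{\rho_i(X_k)>\rho_j(X_k)\}\cdot
\ind\{\rho_j(X_l)>\rho_i(X_l)\},\\
\lambda_{ijkl}(\beta)&:=\ind\{W_{ik}'\beta\le W_{jk}'\beta\}\cdot
\ind\{W_{jl}'\beta\le W_{il}'\beta\}.
\end{align*}
We say that the tetrad \emph{refutes} $\beta$ if
$\tau_{ijkl}\lambda_{ijkl}(\beta)=1$. The population criterion of GLX is the
probability of refutation,
\[
Q(\beta):=\E[\tau_{ijkl}\lambda_{ijkl}(\beta)].
\]

Suppose that $\lambda_{ijkl}(\beta_0)=1$. If $A_i\le A_j$, comparing
integrands in \eqref{eq:rho} gives $\rho_i(X_k)\le\rho_j(X_k)$. If
$A_j\le A_i$, it gives $\rho_j(X_l)\le\rho_i(X_l)$. Either way
$\tau_{ijkl}=0$. This proves the logical differencing restriction of GLX.

\begin{lem}[No Refutation of $\beta_0$]\label{lem:truth}
Under model \eqref{eq:model} and Assumptions \ref{as:mon}--\ref{as:iid},
$\tau_{ijkl}\lambda_{ijkl}(\beta_0)=0$ almost surely.
\end{lem}

\subsection{Point Identification via Product Sets}

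The next three conditions are Assumptions 3--5 of GLX.

\begin{assumption}[Continuity]\label{as:cont}
Both $\phi$ and $w$ are continuous.
\end{assumption}

\begin{assumption}[Variation in All Directions]\label{as:dir}
For some distinct $\ol x,\ul x\in\cX$, the support of
$w(\ol x,X_k)-w(\ul x,X_k)$ contains a ball around the origin of $\R^d$.
\end{assumption}

\begin{assumption}[Common Support]\label{as:supp}
The distributions $F(\cdot\mid x)$, $x\in\cX$, all have the same support
$\cA$.
\end{assumption}

We record two consequences. First, the support of $Z_i$ is
$\cZ:=\cX\times\cA$, because
\[
\Pp(X_i\in B,\ A_i\in I)=\int_B F(I\mid x)\,\Pp_X(dx)>0
\]
whenever $B$ and $I$ are open sets meeting $\cX$ and $\cA$. Second, the
integrand in \eqref{eq:rho} is a probability for almost every pair of types
$(x,a),(y,s)$, so by continuity it lies in $[0,1]$ on all of $\cZ\times\cZ$.
Hence $\rho_z(y)$ lies in $[0,1]$, is Borel in $y\in\cX$, and is continuous in
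$z\in\cZ$ by bounded convergence. It need not be continuous in $y$.

Both theorems rest on the following lemma.

\begin{lem}[Refutation on a Product Set]\label{lem:product}
Under model \eqref{eq:model} and Assumptions \ref{as:mon}--\ref{as:supp}, let
$\beta\in\Sph\setminus\{\beta_0\}$. There exist $\eta\in(0,1]$, an open
neighborhood $N$ of $\beta$ in $\Sph$, and Borel sets $U,V\subseteq\cZ$ and
$S,T\subseteq\cX$ with
\[
p:=\Pp(Z_i\in U)\,\Pp(Z_j\in V)\,\Pp(X_k\in S)\,\Pp(X_l\in T)>0,
\]
such that $(Z_i,Z_j,X_k,X_l)\in U\times V\times S\times T$ implies
\begin{equation}
\rho_i(X_k)-\rho_j(X_k)\ge\eta,\quad
\rho_j(X_l)-\rho_i(X_l)\ge\eta,\quad
\lambda_{ijkl}(b)=1\ \text{ for all }b\in N.
\label{eq:product}
\end{equation}
\end{lem}

To see why, take two types with covariates $\ol x$ and $\ul x$ and the same
fixed effect. Every group ranks them by the true index, and for a positive
mass of groups $\beta$ ranks them strictly the other way. For each such group,
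the disagreement survives perturbations of the two types and of $\beta$ up to
some size $1/m$. There are only countably many $m$, so a single $m$ serves a
positive mass of groups. In Lemma 2 of GLX, by comparison, $\beta$ is held
fixed and the tolerance on the fixed effects depends on all four covariate
values. The resulting event need not be a product, and it refutes one
parameter value at a time.

We can now state the main theorem, which is Theorem 1 of GLX.

\begin{thm}[Point Identification]\label{thm:id}
Under model \eqref{eq:model} and Assumptions \ref{as:mon}--\ref{as:supp}, the
only minimizer of $Q$ on $\Sph$ is $\beta_0$. Moreover, for each
$\varepsilon>0$ there is a $\delta>0$ such that
\[
Q(\beta)\ge Q(\beta_0)+\delta\quad\text{for all }
\beta\in K_\varepsilon:=\{b\in\Sph:\|b-\beta_0\|\ge\varepsilon\}.
\]
\end{thm}

\subsection{Consistency of the Tetrad Estimator}

For a constant $M$, let $\cF$ be the class of $M$-Lipschitz functions from
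$\cX$ to $[-M,M]$. We write $\|\cdot\|_2$ for the $L_2(\Pp_X)$ norm and
$\|\cdot\|_\infty$ for the supremum norm on $\cX$.

\begin{assumption}[Regularity of $\rho_i$]\label{as:reg}
$\cX$ is bounded, and $\rho_i\in\cF$ almost surely.
\end{assumption}

\begin{assumption}[Weight Function]\label{as:gamma}
$\gamma:\R\to\R$ is Lipschitz, zero on $(-\infty,0]$, and strictly positive on
$(0,\infty)$.
\end{assumption}

Assumption \ref{as:reg} is weaker than Assumption 6 of GLX. They require $\cX$
to be convex with nonempty interior as well, and they take $\rho_i$ and its
estimator to have uniformly bounded derivatives of orders $0,\dots,d_x+1$. By
the mean value theorem, such functions lie in $\cF$ for a suitable $M$.

The estimator takes as input a \emph{first stage}, by which we mean estimators
$\hat\rho_1,\dots,\hat\rho_n$ such that
\begin{equation}
\hat\rho_i\in\cF,\qquad \|\hat\rho_i-\rho_i\|_2\pto0,\qquad
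\text{the law of }\|\hat\rho_i-\rho_i\|_2\text{ does not depend on }i.
\label{eq:first}
\end{equation}
The sample criterion is
\begin{equation}
\widehat Q_n(\beta):=\frac{(n-4)!}{n!}\sum_{i,j,k,l}
\gamma\bigl(\hat\rho_i(X_k)-\hat\rho_j(X_k)\bigr)\,
\gamma\bigl(\hat\rho_j(X_l)-\hat\rho_i(X_l)\bigr)\,\lambda_{ijkl}(\beta),
\label{eq:Qhat}
\end{equation}
where the sum is over distinct indices. It takes finitely many values on
$\Sph$, so its minimum is attained. Let $\hat\beta_n$ be any measurable
minimizer. The next result contains Theorem 2 of GLX.

\begin{thm}[Consistency]\label{thm:cons}
Under model \eqref{eq:model} and Assumptions \ref{as:mon}--\ref{as:gamma},
with any first stage satisfying \eqref{eq:first}, $\hat\beta_n\pto\beta_0$ as
$n\to\infty$.
\end{thm}

\begin{rem}[Conventions]
We have made two conventions of GLX explicit. Their display (16) asks only
that $\gamma\ge0$ on $(0,\infty)$, but their text requires $\gamma$ to
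preserve strict positivity, which excludes $\gamma\equiv0$. Also, their Lemma
3 describes the first stage by class membership and $L_2$ consistency. The
last condition in \eqref{eq:first} says that individuals are treated alike.
They use it implicitly in the proof of their Lemma 4, where the average error
is replaced by the expected error of a generic individual.
\end{rem}

\begin{rem}[Existence of a First Stage]
GLX obtain a first stage from the literature on nonparametric regression. This
requires some restriction on dependence among links, since \eqref{eq:model}
specifies only conditional means. Appendix \ref{app:first} gives a direct
construction that covers i.i.d.\ link shocks. Theorem \ref{thm:cons} itself
uses the links only through \eqref{eq:first}.
\end{rem}

\section{Conclusion}\label{sec:conc}

This paper derives the identification and consistency theorems of GLX from two
facts that hold under their assumptions. The true parameter is almost surely
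not refuted, and every other parameter value has a neighborhood that is
refuted on a product set of positive probability. Because the criterion
vanishes at the truth, a crude lower bound elsewhere is enough. One needs
neither its continuity nor the uniform convergence of its sample analog. The
bound is not quantitative, so rates of convergence would require further
arguments.

\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:product}}

\begin{proof}
For $y\in\cX$, types $z=(x,a)$ and $\tilde z=(\tilde x,\tilde a)$ in $\cZ$,
and $b\in\Sph$, let
\[
f_y(z,\tilde z,b):=\min\bigl\{\rho_z(y)-\rho_{\tilde z}(y),\
w(\tilde x,y)'b-w(x,y)'b\bigr\}.
\]
This is continuous in $(z,\tilde z,b)$ and Borel in $y$. Fix $a_0\in\cA$ and
put $\ol z:=(\ol x,a_0)$ and $\ul z:=(\ul x,a_0)$.

The open cone $C:=\{v\in\R^d:v'\beta<0<v'\beta_0\}$ contains $\beta_0-\beta$,
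so it meets every ball around the origin. By Assumption \ref{as:dir}, the set
\[
G:=\{y\in\cX:w(\ol x,y)-w(\ul x,y)\in C\}
\]
has positive probability. Since $\ol z$ and $\ul z$ share a fixed effect,
strict monotonicity in \eqref{eq:rho} gives $f_y(\ol z,\ul z,\beta)>0$ for
every $y\in G$.

Let $U_m,V_m\subseteq\cZ$ and $N_m\subseteq\Sph$ be the relatively open balls
of radius $1/m$ around $\ol z$, $\ul z$ and $\beta$, and define
\[
S_m:=\Bigl\{y\in\cX:\inf_{U_m\times V_m\times N_m}f_y\ge\tfrac1m\Bigr\},\qquad
T_m:=\Bigl\{y\in\cX:\inf_{V_m\times U_m\times N_m}f_y\ge\tfrac1m\Bigr\}.
\]
These sets are Borel, since the infima may be taken over countable dense
subsets. The sets $S_m$ increase with $m$, and by continuity of each $f_y$
their union contains $G$. Hence $\Pp_X(S_m)>0$ for all large $m$. Assumption
\ref{as:dir} is symmetric in $\ol x$ and $\ul x$, so likewise $\Pp_X(T_m)>0$
for all large $m$.

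Fix an $m$ for which both hold, and take $\eta:=1/m$ and
$(U,V,S,T,N):=(U_m,V_m,S_m,T_m,N_m)$. Then $p>0$, because $\ol z$ and $\ul z$
lie in the support of $Z_i$. On $U\times V\times S\times T$ we have
$f_{X_k}(Z_i,Z_j,b)\ge\eta$ and $f_{X_l}(Z_j,Z_i,b)\ge\eta$ for all $b\in N$,
which gives \eqref{eq:product}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

\begin{proof}
By Lemma \ref{lem:truth}, $Q(\beta_0)=0$. By Lemma \ref{lem:product} and
independence, every $\beta\ne\beta_0$ has a neighborhood $N$ on which
$Q\ge p>0$. Finitely many of these neighborhoods cover the compact set
$K_\varepsilon$. Take $\delta$ to be the smallest of the corresponding values
of $p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}

\begin{proof}
Let $\widetilde Q_n$ be \eqref{eq:Qhat} with each $\hat\rho_i$ replaced by
$\rho_i$. We first show that $\widetilde Q_n(\hat\beta_n)\pto0$.

Put $e_i:=\|\hat\rho_i-\rho_i\|_\infty\le2M$ and
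$\bar e_n:=n^{-1}\sum_ie_i$. For $t>0$, the set
$\{g-h:g,h\in\cF,\ \|g-h\|_\infty\ge t\}$ is compact in the supremum norm by
the Arzel\`a--Ascoli theorem. On this set $\|\cdot\|_2$ is continuous, and it
is positive because $\cX$ is the support of $\Pp_X$. It is therefore at least
some $c_t>0$ there. By \eqref{eq:first},
\[
\E\bar e_n\le t+2M\,\Pp(\|\hat\rho_1-\rho_1\|_2\ge c_t)\to t.
\]
As $t$ is arbitrary, $\bar e_n\pto0$.

Let $L$ be the Lipschitz constant of $\gamma$. Each factor $\gamma(\cdot)$ in
$\widehat Q_n$ or $\widetilde Q_n$ is at most $2ML$, and corresponding factors
differ by at most $L(e_i+e_j)$. Thus
$|\widehat Q_n-\widetilde Q_n|\le8ML^2\bar e_n$ on $\Sph$. Since
$\widehat Q_n(\hat\beta_n)\le\widehat Q_n(\beta_0)$, and
$\widetilde Q_n(\beta_0)=0$ almost surely by Lemma \ref{lem:truth},
\begin{equation}
0\le\widetilde Q_n(\hat\beta_n)\le16ML^2\bar e_n\pto0.
\label{eq:upper}
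\end{equation}

Next we count refuting tetrads. Fix $\beta\ne\beta_0$, take
$\eta,N,U,V,S,T,p$ from Lemma \ref{lem:product}, and let
$c:=\min_{[\eta,1]}\gamma>0$. Let $n_U,n_V,n_S,n_T$ be the numbers of
individuals with $Z_i\in U$, $Z_i\in V$, $X_i\in S$ and $X_i\in T$. Exactly
$n_Un_Vn_Sn_T$ ordered quadruples fall in the product set, and at most $6n^3$
of them repeat an index. By \eqref{eq:product} and the law of large numbers
for each of the four counts,
\begin{equation}
\inf_{b\in N}\widetilde Q_n(b)\ \ge\
c^2\Bigl(\frac{n_U}{n}\,\frac{n_V}{n}\,\frac{n_S}{n}\,\frac{n_T}{n}
-\frac6n\Bigr)\ \pto\ c^2p>0.
\label{eq:lower}
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} give
$\Pp(\hat\beta_n\in N)\to0$. Finitely many such $N$ cover $K_\varepsilon$, so
$\Pp(\hat\beta_n\in K_\varepsilon)\to0$ for every $\varepsilon>0$.
\end{proof}

\section{A First Stage under Independent Link Shocks}\label{app:first}

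In addition to Assumptions \ref{as:mon}--\ref{as:reg}, suppose that the pairs
$(X_k,D_{ik})$, $k\ne i$, are i.i.d.\ given $Z_i$. This holds when each link
is determined by the two types and a pair-specific shock, and the shocks are
i.i.d.\ and independent of the types. A standard least squares construction
then satisfies \eqref{eq:first}.

Fix a sequence $g_1,g_2,\dots$ that is dense in $\cF$ in the supremum norm.
Let $\hat\rho_i$ be the first of the functions $g_h$, $h\le\sqrt n$, that
minimizes
\[
R_i(g):=\frac1{n-1}\sum_{k\ne i}\bigl(D_{ik}-g(X_k)\bigr)^2 .
\]
Given $Z_i$, the mean of $R_i(g)$ is $\|g-\rho_i\|_2^2$ plus a term free of
$g$, and its variance is at most $(1+M)^4/(n-1)$. By Chebyshev's inequality
and a union bound over $h\le\sqrt n$, the largest deviation of $R_i(g_h)$ from
its conditional mean is $o_p(1)$. Hence
\[
\|\hat\rho_i-\rho_i\|_2^2\le\min_{h\le\sqrt n}\|g_h-\rho_i\|_2^2+o_p(1)
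=o_p(1).
\]
The same rule is applied to identically distributed data for every $i$, so the
law of the error does not depend on $i$. Under Assumption 6 of GLX, the
construction works equally well with their smooth class in place of $\cF$.

\section{A Discontinuous Population Criterion}\label{app:example}

GLX deduce continuity of $Q$ from the claim that ties
$W_{ik}'\beta=W_{jk}'\beta$ have probability zero under Assumption
\ref{as:dir}. In the following example the claim fails, and so does
continuity.

Let $d=d_x=2$, $w_h(x,y)=(x_h-y_h)^2$ for $h=1,2$, $\beta_0=(1,0)'$ and
$A_i\equiv0$. Let $\phi(t,a,s)=\Lambda(t+a+s)$, where $\Lambda$ is the
logistic distribution function. With probability $1/2$ draw $X_i$ uniformly
from $[0,1]^2$, and otherwise draw it uniformly from the four corners of the
square. For $\ol x=(0,0)'$ and $\ul x=(1,1)'$, the vector
$w(\ol x,X_k)-w(\ul x,X_k)=2X_k-(1,1)'$ has support $[-1,1]^2$. Assumptions
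\ref{as:mon}--\ref{as:reg} therefore hold.

The event
\[
H:=\{X_i=(1,0)',\ X_j=(0,1)',\ X_k=(0,0)',\ X_l=(1,1)'\}
\]
has probability $8^{-4}$. On $H$ we have $\tau_{ijkl}=1$ and
$\lambda_{ijkl}(b)=\ind\{b_1\le b_2\}$. Let $b^{(m)}$ tend to
$b^*:=(1,1)'/\sqrt2$ on the unit circle with $b^{(m)}_1>b^{(m)}_2$. Then $H$
contributes $8^{-4}$ to $Q(b^*)$ and nothing to $Q(b^{(m)})$. Off $H$ we have
$\limsup_m\lambda_{ijkl}(b^{(m)})\le\lambda_{ijkl}(b^*)$, since
$\lambda_{ijkl}$ is the indicator of a closed set of parameter values. The
reverse Fatou lemma gives
\[
\limsup_{m\to\infty}Q(b^{(m)})\le Q(b^*)-8^{-4}.
\]
Thus $Q$ is not continuous, or even lower semicontinuous, at $b^*$.

\end{document}
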